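# When the Noisy Expert Is Unknown: Optimal Expert Algorithms for Heterogeneous Heavy-Tailed Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction with expert advice when each of the $K$ experts has its own unknown second-moment bound $\theta_i$. Existing guarantees for heavy-tailed losses use one bound for all experts, and adapting to that bound is free. We show that adapting to individual bounds is not free, and we determine the cost for every vector $\theta$. Over $T\gtrsim\log K$ rounds, the minimax regret is of order $\sqrt{T\inf_{r\ge1}r\|\theta\|_r}$, even if $\theta$ is known up to a permutation. Not knowing the permutation can cost a factor $\sqrt{\log K/\log\log K}$, compared with $\sqrt{\log\log K}$ for bounded losses. Both factors are tight. A single algorithm with no parameters attains the optimal rate for every $\theta$, and for large $T$ it is optimal against each expert separately. Its regret is independent of $K$ whenever the sorted moments decay polynomially. The same algorithm remains optimal when each expert also has its own unknown moment order in $(1,2]$.

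## 1 Introduction

In prediction with expert advice (Vovk, 1990; Littlestone and Warmuth, 1994), a learner combines $K$ experts over $T$ rounds. In round $t$ it picks a point $p_t$ of the probability simplex $\mathcal P\subset\mathbb R^K$, pays $\langle p_t,\ell_t\rangle$, and sees the vector $\ell_t\in\mathbb R^K$. Its performance is measured by the pseudo-regret
$$
R_T=\max_{i\in[K]}R_T(e_i),\qquad R_T(e_i)=\mathbb E\Big[\sum_{t=1}^T\langle p_t-e_i,\ell_t\rangle\Big].
$$

Moulin, Esposito and van der Hoeven (2025) assume only that every conditional second moment is at most a common number $\theta_{\max}$. They obtain regret $O(\sqrt{\theta_{\max}T\log K})$ without knowing this number, which is the optimal rate for bounded losses of known range. In their model, neither heavy tails nor ignorance of the scale costs anything.

A pool of forecasters or trading strategies rarely has one scale. With a common bound, one erratic expert makes the guarantee as bad as if all experts were erratic. Our first goal is to find what replaces $\theta_{\max}\log K$ when expert $i$ has its own bound $\theta_i$. Our second is to decide whether the learner needs to know which expert has which bound. We call this assignment the *labels*.

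Suppose that one expert has $\theta_i=1$ and all others have $\theta_j=1/\log K$. With known labels the optimal regret is of order $\sqrt T$. With unknown labels and losses bounded by $\sqrt{\theta_j}$, it is still of order $\sqrt T$. With unknown labels and heavy tails, it becomes $\sqrt{T\log K/\log\log K}$. The reason is that, among many quiet experts, a few will reproduce the first large gains of the noisy one by chance.

Our contributions are as follows.

1. Algorithm 1 takes no parameters and has regret $O(\sqrt{T(H(\theta)+D_i(\theta))})$ against each expert $i$, for two explicit functionals $H$ and $D_i$. We give a matching lower bound for every $\theta$ and every expert with $\theta_i>0$ (Theorem 2.2).
2. We determine the price of unknown labels for heavy-tailed and for bounded losses (Theorem 2.3). With heavy tails, the regret is sublinear uniformly in $K$ exactly when $\sum_k\theta_k^r<\infty$ for some finite $r$ (Corollary 2.4).
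3. Algorithm 1 is also optimal when the experts have different moment orders in $(1,2]$ (Theorem 2.6), and for every common moment order $\alpha>1$ (Corollary 2.7).

Section 2 states the results and Section 3 compares them with earlier work. Section 4 gives the lower bounds and Section 5 the algorithm. Section 6 lists open questions. The appendices contain all remaining proofs.

## 2 Preliminaries and Results

Throughout, $K\ge2$, and $\mathbb E_t$ denotes expectation given everything that happens before $\ell_t$ is revealed. For $x\in\mathbb R_{\ge0}^K$, let $x_{(1)}\ge\dots\ge x_{(K)}$ be its sorted entries. With $\log_+=\max\{0,\log\}$, define
$$
S(x)=\max_k x_{(k)}\log(ek),\qquad H(x)=\sum_{k=1}^K\frac{x_{(k)}}k,\qquad D_i(x)=\max_k\frac{x_i\log(ek)}{1+\log_+(x_i/x_{(k)})},
$$
and $D(x)=\max_iD_i(x)$. A term of the maximum defining $D_i$ is zero if $x_i=0$ or $x_{(k)}=0$. Lemma A.1 shows that
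$$
S(x)\le2H(x)\le12D(x)\le12x_{(1)}\log(eK),\qquad D(x)\asymp\inf_{r\ge1}r\|x\|_r .
$$
When all entries are equal, the three functionals are of the same order, $x_{(1)}\log K$.

### 2.1 Individual Second Moments

**Assumption 2.1.** There is a vector $\theta\in\mathbb R^K_{\ge0}$ with $\mathbb E_t[\ell_t(i)^2]\le\theta_i$ for all $t$ and $i$.

A *relabeling* of a loss process permutes the experts by one fixed permutation, and the comparator moves with it. In all lower bounds, the algorithm may be randomized and may know everything about the problem except this permutation.

**Theorem 2.2.** *Under Assumption 2.1, Algorithm 1 guarantees, for all $i$ and $T$,*
$$
R_T(e_i)=O\Big(\sqrt{T\big(H(\theta)+D_i(\theta)\big)}\Big).
$$
*Conversely, fix any $\theta$, $i$, $T$ and any algorithm. There is a process satisfying Assumption 2.1 on some relabeling of which the regret against expert $i$ is*
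$$
\Omega\Big(\min\Big\{T\sqrt{\theta_i},\ \sqrt{T\big(H(\theta)+D_i(\theta)\big)}\Big\}\Big).
$$

The two bounds match once $T\theta_i\ge H(\theta)+D_i(\theta)$. The term $H$ is the cost of trusting experts that later suffer a large loss. The term $D_i$ is the cost of distrusting the comparator's large gains.

To isolate the role of the labels, we compare three minimax values of $R_T$. In each, the learner knows $\theta$ and $T$.

- $\mathcal R_T^{\rm lab}(\theta)$ is the value over processes satisfying Assumption 2.1.
- $\mathcal R_T^{\rm bdd}(\theta)$ is the value over all relabelings of processes with $|\ell_t(i)|\le\sqrt{\theta_i}$.
- $\mathcal R_T(\theta)$ is the value over all relabelings of processes satisfying Assumption 2.1.

**Theorem 2.3.** *For every $\theta$ and every $T\ge2\log_2K$,*
$$
\mathcal R_T^{\rm lab}(\theta)\asymp\sqrt{TS(\theta)},\qquad \mathcal R_T^{\rm bdd}(\theta)\asymp\sqrt{TH(\theta)},\qquad \mathcal R_T(\theta)\asymp\sqrt{TD(\theta)} .
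$$
*For every $T\ge1$, $\mathcal R_T(\theta)\asymp\min\{T\sqrt{\theta_{(1)}},\sqrt{TD(\theta)}\}$. Algorithm 1 attains the rates of $\mathcal R_T^{\rm bdd}$ and $\mathcal R_T$ without knowing $\theta$ or $T$.*

So knowing the values of the moments is worth only a constant factor, while knowing the labels can be worth much more.

**Corollary 2.4.** *(a) Let $L=\log(eK)$ and $T\ge2\log_2K$. Then*
$$
\sup_{\theta\ne0}\frac{\mathcal R_T(\theta)}{\mathcal R^{\rm lab}_T(\theta)}\asymp\sqrt{\frac{L}{\log(eL)}},\qquad \sup_{\theta\ne0}\frac{\mathcal R^{\rm bdd}_T(\theta)}{\mathcal R^{\rm lab}_T(\theta)}\asymp\sqrt{\log(eL)} .
$$
*(b) Fix a nonzero sequence $\theta_1\ge\theta_2\ge\dots\ge0$. As $T\to\infty$, $\sup_K\mathcal R_T(\theta_1,\dots,\theta_K)$ is $\Theta(\sqrt T)$ if $\sum_k\theta_k^r<\infty$ for some finite $r$, and $\Theta(T)$ otherwise.*

For example, when $\theta_k=1/\log(ek)$ and $K$ is unrestricted, hiding the labels turns $\sqrt T$ regret into linear regret.

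### 2.2 Individual Moment Orders

**Assumption 2.5.** There are $\alpha_i>1$ and $\sigma_i\ge0$ with $\mathbb E_t[|\ell_t(i)|^{\alpha_i}]\le\sigma_i^{\alpha_i}$ for all $t$ and $i$.

For $\mu>0$, set
$$
x_j=(\sigma_j/\mu)^{\alpha_j/(\alpha_j-1)},\qquad\text{so that}\qquad \sigma_j^{\alpha_j}=\mu^{\alpha_j}x_j^{\alpha_j-1}.\tag{1}
$$
Informally, $x_j$ is the number of rounds for which expert $j$ can hide a mean of size $\mu$ in a rare event.

**Theorem 2.6.** *Suppose Assumption 2.5 holds with all $\alpha_j\in[1+\varepsilon,2]$. For all $i$, $T$ and $\mu>0$, Algorithm 1 guarantees*
$$
R_T(e_i)\le\frac{400\mu}{\varepsilon}\big(T+H(x)+D_i(x)\big).
$$
*Conversely, let $0<\mu\le\sigma_i$. On some relabeling of a process satisfying Assumption 2.5, any given algorithm has regret at least $\frac\mu{768}\min\{T,H(x)+D_i(x)\}$ against expert $i$.*

If $\sigma_i>0$, then $H(x)+D_i(x)$ is continuous in $\mu$ and diverges as $\mu\to0$. For all large $T$ it therefore equals $T$ at some $\mu\le\sigma_i$. At that point both bounds are of order $\mu T$.

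**Corollary 2.7.** *Let all $\alpha_j$ equal $\alpha>1$, and let $\sigma\neq0$ and $T\ge2\log_2K$. Put $\theta_j=\sigma_j^2$ and $d=D(\theta)/\theta_{(1)}$. Up to factors depending only on $\alpha$, the minimax regret with unknown labels is*
$$
\sqrt{TH(\theta)}+\sigma_{(1)}T^{1/\alpha}d^{1-1/\alpha},
$$
*and Algorithm 1 attains it.*

The second term is of lower order in $T$ when $\alpha>2$, and it dominates when $\alpha\le2$. Appendix C derives all results of this section from Sections 4 and 5.

**Notation.** We write $a\asymp b$ for equality up to universal constant factors, and $x_{(k)}=0$ for $k>K$. Let $\mathrm{kl}(v,w)=v\log(v/w)-v+w\ge0$. Let $h_b(z)=\min\{|z|,z^2/b\}$, with $h_0(z)=|z|$. The letter $\tau$ always ranges over the *scales* $\{2^m:m\in\mathbb Z\}$. We often use that $z\le\sum_{\tau\le z}\tau\le2z$ for $z>0$.

## 3 Related Work

| | general $\theta$ | $\theta_{(k)}=k^{-s}$, fixed $s>0$ | $\theta_{(k)}=1/\log(ek)$ |
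|---|---|---|---|
| Moulin et al. (2025); Shibukawa and Ito (2026) | $\sqrt{T\theta_{(1)}\log K}$ | $\sqrt{T\log K}$ | $\sqrt{T\log K}$ |
| **Algorithm 1, and lower bound** | $\sqrt{TD(\theta)}$ | $\sqrt T$ | $\sqrt{T\log K/\log\log K}$ |
| Known labels | $\sqrt{TS(\theta)}$ | $\sqrt T$ | $\sqrt T$ |

*Table 1: Regret bounds under Assumption 2.1 for $T\ge2\log_2K$, up to constants.*

The closest work is that of Moulin et al. (2025) and Shibukawa and Ito (2026). The latter allow a common unknown moment order $\alpha\in(1,2]$ and a common unknown scale $\sigma$. They prove that the minimax regret is of order $\sigma T^{1/\alpha}(\log K)^{1-1/\alpha}$ and attain it adaptively. The worst-case rates of both papers are the equal-scale case of Corollary 2.7. Both also give gap-dependent guarantees, which we do not pursue.

We borrow two algorithmic ideas. Like Moulin et al., we combine clipping (Cutkosky, 2019) with the weighted entropy of Bubeck et al. (2019). Like Shibukawa and Ito, we increase a regularization strength $b$ by increments $h_b$, a device that goes back to AdaHedge (de Rooij et al., 2014). The new ingredients are strengths attached to the *size of a weight*, and a rank-based rule that decides whose large gains to believe.

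**Multi-scale experts.** Bubeck et al. (2019), Foster et al. (2017) and Pérez-Ortiz and Koolen (2022) study bounded losses with known individual ranges. Our upper bound on $\mathcal R_T^{\rm lab}$ is a routine adaptation of this approach and serves only as a benchmark. Chen et al. (2021) obtain bounds whose leading term involves only the comparator's squared losses, with a factor $\sqrt{\log K}$ and an additive range term. Theorem 2.2 shows that, under second moments alone, the coefficient of $\sqrt T$ must depend on the moments of the other experts.

**Norm-based bounds.** The $p$-norm algorithms (Gentile, 2003) give regret of order $(r\sum_t\|\ell_t\|_{2r}^2)^{1/2}$. This resembles $\sqrt{Tr\|\theta\|_r}$, but it is at least $\max_{t,i}|\ell_t(i)|$. That maximum can have expectation of order $\sqrt{KT}$ under unit second moments (Moulin et al., 2025).

**Mean estimation.** Aden-Ali et al. (2026) bound the $\ell_{2r}$ error of a coordinate-wise median of means by $O(\sqrt{r\|\theta\|_r/n})$, for $n\gtrsim r$ i.i.d. samples and a number of buckets tuned to $r$. Analogues of $S$ and $D$ govern the local Glivenko–Cantelli problem for Bernoulli means (Cohen and Kontorovich, 2023; Blanchard and Voráček, 2024). The lower bounds of Cohen et al. (2024) also exploit rare coordinates that imitate a frequent one, as our Proposition 4.2 does. These results concern i.i.d. samples, whereas our upper bounds allow the conditional means to change adversarially.

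## 4 Lower Bounds with Unknown Labels

In all our constructions the rounds are independent and do not depend on the learner. We may therefore replace a randomized algorithm by its mean. For a permutation $g$, define $g\ell$ by $(g\ell)_t(g(j))=\ell_t(j)$. Call an algorithm *symmetric* under a group $G$ if $p_t[g\ell](g(j))=p_t[\ell](j)$ for all $g\in G$. Unless stated otherwise, $G$ contains all permutations.

**Lemma 4.1.** *Suppose that, on a process $\ell$, every $G$-symmetric algorithm has regret at least $R$ against $i$. Then every algorithm has regret at least $R$ against $g(i)$ on $g\ell$, for some $g\in G$.*

*Proof.* The algorithm $\bar p_t[\ell](j)=|G|^{-1}\sum_{g\in G}p_t[g\ell](g(j))$ is symmetric. Its regret against $i$ is the average over $g$ of the regret of $p$ against $g(i)$ on $g\ell$. ∎

Call two experts *twins* in round $t$ if their losses agree in all earlier rounds. A symmetric algorithm gives twins equal weight.

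### 4.1 Lower Bounds for Heavy-Tailed Losses

Fix $i$ and $0<\mu\le\sigma_i$, and define $x$ by (1), so that $x_i\ge1$. In the first construction, other experts imitate the gains of $i$.

**Proposition 4.2.** *Let $\kappa=\max\{1,\max_j\alpha_j-1\}$. There is an i.i.d. process satisfying Assumption 2.5 on which every symmetric algorithm has $R_T(e_i)\ge\frac{\mu}{96\kappa}\min\{T,D_i(x)\}$.*

*Proof.* In each round a shock occurs with probability $1/x_i$. In a shock, expert $i$ has loss $-\mu x_i$, and each $j\ne i$ independently has the same loss with probability
$$
\rho_j=\tfrac12\min\{1,x_j/x_i\}^\kappa .
$$
All other losses are zero. By (1), expert $i$ meets its moment bound with equality. Expert $j$ has moment $\rho_j\mu^{\alpha_j}x_i^{\alpha_j-1}\le\sigma_j^{\alpha_j}$. The mean loss of $i$ is $-\mu$, and every other mean is at least $-\mu/2$.

Let $n\ge1$ be the least integer with $\sum_{j\ne i}\rho_j^n<1$. After $m<n$ shocks, expert $i$ has a twin with probability $1-\prod_{j\ne i}(1-\rho_j^m)\ge1-1/e$. If $t-1\le nx_i/2$, Markov's inequality shows that fewer than $n$ shocks precede round $t$ with probability at least $1/2$. In such a round, $p_t(i)\le1/2$ with probability at least $1/4$. Every round has nonnegative expected regret, so
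$$
R_T(e_i)\ge\frac\mu{16}\min\{T,\,nx_i/2\}.
$$

It remains to bound $n$ from below. Let $k\ge2$ and $x_{(k)}>0$. At least $k-1$ experts $j\ne i$ have $x_j\ge x_{(k)}$, so the definition of $n$ gives
$$
\log(k-1)\le\kappa n\big(1+\log_+(x_i/x_{(k)})\big).
$$
Now $\log(ek)\le2+\log(k-1)$, and the term $k=1$ of $D_i(x)$ equals $x_i$. Hence $D_i(x)\le(2+\kappa n)x_i\le3\kappa nx_i$. ∎

In the second construction, experts noisier than $i$ behave exactly like $i$ until they suffer a large loss. They are exposed in halves, with the least noisy half first.

**Proposition 4.3.** *Let $H^{>}=\sum_{k:\,x_{(k)}>x_i}x_{(k)}/k$. There is a process satisfying Assumption 2.5 on which every symmetric algorithm has $R_T(e_i)\ge\frac\mu{24}\min\{T,H^>\}$.*

### 4.2 Lower Bounds for Bounded Losses

The halving argument survives for bounded losses, with biased random signs in place of shocks.

**Proposition 4.4.** *Let $\theta_1\ge\dots\ge\theta_K$ and $T\ge\log_2K$. Each of the following holds on some process with $|\ell_t(j)|\le\sqrt{\theta_j}$.*

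*(a) For an integer $1\le A\le\log_2K$, an algorithm symmetric under the permutations of $[2^A]$ has $R_T\ge\frac18\big(T\sum_{a=1}^A\theta_{2^a}\big)^{1/2}$.*

*(b) Any given algorithm has $R_T\ge\frac1{12}\sqrt{T\theta_1}$.*

Both propositions are proved in Appendix A. Their staged structure follows the lower bound of Ben-David et al. (2009). Rare positive losses are also used, with equal scales, by Shibukawa and Ito (2026).

## 5 Algorithm

Algorithm 1 is an instance of Follow The Regularized Leader (FTRL). Its regularizer has one part for each of the two obstacles in Section 4.1.

**Levels.** Expert $j$ is at *level* $a\in\{0,1,\dots\}$ in round $t$ if $2^{-a-1}<p_t(j)\le2^{-a}$. Let $I_{t,a}$ be the set of such experts. Each level has its own strength $b_{t,a}$ and its own regularizer
$$
\Phi_a(p)=1-\sum_{j=1}^K2^{-a}\log\big(1+2^ap(j)\big).
$$
At weights near $2^{-a}$, this function is as curved as the entropy, up to a constant. Its values on $\mathcal P$ lie in $[0,1]$, whatever $K$ is.

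**Promotions.** Expert $j$ *hits* scale $\tau$ in round $t$ if $\ell_t(j)\le-\tau$. Let $N_t(j,\tau)$ count these hits in rounds $1,\dots,t$. The pair $(j,\tau)$ is *eligible* in round $t$ if
$$
\big|\{k\in[K]:N_{t-1}(k,\tau)\ge n\}\big|\le2^n,\qquad\text{where } n=N_{t-1}(j,\tau).
$$
The pair is *promoted* the first time it is eligible and hits again. An expert's gains are clipped at the sum of its promoted scales. Positive losses are never clipped.

> **Algorithm 1: FTRL with levels and promotions**
>
> **Initialize:** $p_1$ uniform, $\mathcal A_0=\emptyset$, and $b_{0,a}=0$ for all $a$.
>
> **For** $t=1,2,\dots$
>
> 1. Play $p_t$ and observe $\ell_t$.
> 2. Set $c_{t-1}(j)=\sum_{\tau:(j,\tau)\in\mathcal A_{t-1}}\tau$ and $\tilde\ell_t(j)=\max\{\ell_t(j),-c_{t-1}(j)\}$.
> 3. Set $b_{t,a}=b_{t-1,a}+\sum_{j\in I_{t,a}}p_t(j)\,h_{b_{t-1,a}}(\ell_t(j))$.
> 4. Form $\mathcal A_t$ by adding to $\mathcal A_{t-1}$ each pair promoted in round $t$. Give such a pair the prior weight $\pi(j,\tau)=4^{-N_{t-1}(j,\tau)}$.
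> 5. Set $\psi_t(p)=\sum_ab_{t,a}\Phi_a(p)+\sum_{(j,\tau)\in\mathcal A_t}\tau\,\mathrm{kl}\big(p(j),\pi(j,\tau)\big)$.
> 6. Set $p_{t+1}=\arg\min_{p\in\mathcal P}\ \sum_{s\le t}\langle p,\tilde\ell_s\rangle+\psi_t(p)$.

While all observed losses are zero, the algorithm keeps playing uniformly. Afterwards $\psi_t$ is strictly convex and the minimizer is unique. The sums over scales converge, because promoted scales are at most the largest observed gain and $\pi\ge4^{-t}$.

Let $W(i,\tau)$ be the number of rounds $t\le T$ in which $i$ hits $\tau$ while $(i,\tau)\notin\mathcal A_{t-1}$. For every loss sequence, Algorithm 1 satisfies
$$
\sum_{t=1}^T\langle p_t-e_i,\ell_t\rangle\le17\sum_ab_{T,a}+\sum_{(j,\tau)\in\mathcal A_T}\tau\,\pi(j,\tau)+3\sum_\tau\tau\,W(i,\tau).\tag{2}
$$
Appendix B proves (2) and bounds its expectation. We outline the second part here.

*Proof sketch of the upper bound in Theorem 2.6.* The $2^{a/2}$ noisiest experts can put total weight at most $2^{-a/2}$ on level $a$. So that level essentially sees the moment of rank $2^{a/2}$, and summing over levels produces $H$.

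At each scale, at most $2^n$ experts are ever eligible with $n$ hits, so the prior weights sum to at most one. A promotion also requires a fresh hit by an expert selected in advance. One extreme value among the $KT$ losses therefore cannot trigger it, and the second term of (2) has no dependence on $K$.

Finally, the comparator waits at scale $\tau$ only until it has outlasted its imitators. At the relevant scales this takes about $D_i(x)/x_i$ hits, which is the delay forced in Proposition 4.2. ∎

All scales between two consecutive observed gains share the same state, so at most $Kt$ groups of scales need to be stored. Step 6 is a separable convex program with one equality constraint and can be solved by nested line searches.

## 6 Future Work

Algorithm 1 works with the raw losses, so its bound does not shrink as the weights concentrate on the best expert. We do not know whether the rates above are compatible with optimal gap-dependent regret. For moment orders above two, we determined the worst-case regret but not the regret against each expert separately. We have also made no attempt to optimize the constants, which are large.

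## A Technical Results for Section 4

### A.1 Properties of the Functionals

**Lemma A.1.** *Let $x\in\mathbb R^K_{\ge0}$, let $x_i>0$, and put $d=D_i(x)/x_i$.*

*(a) $1\le d\le\log(eK)$, and $\min\{1,x_{(k)}/x_i\}\le e\,(ek)^{-1/d}$ for all $k$. In particular, $\sum_j\min\{1,x_j/x_i\}^{2d}\le e^{2d}$.*

*(b) $D(x)=D_i(x)$ when $x_i=x_{(1)}$, and $D$ is nondecreasing in every coordinate.*

*(c) $\sum_{k:\,x_{(k)}\le x_i}x_{(k)}/k\le6D_i(x)$, and $S(x)\le2H(x)\le12D(x)$.*

*(d) $D(x)\le\inf_{r\ge1}r\|x\|_r\le2eD(x)$.*

*(e) For $m\le K$, $\ \sum_{k\le m}x_{(k)}/k\le\sum_{a\ge0:\,2^a\le m}x_{(2^a)}\le2H(x)$.*

*Proof.* (a) The term $k=1$ of $D_i(x)$ equals $x_i$, and every denominator is at least one. Exponentiating $1+\log_+(x_i/x_{(k)})\ge\log(ek)/d$ gives the second claim. The third follows from $\sum_k(ek)^{-2}\le1$.

(b) The function $s/(1+\log_+(s/c))$ is nondecreasing in both $s$ and $c$.

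(c) By (a), the sum is at most $ex_i\sum_kk^{-1-1/d}\le ex_i(1+d)\le6D_i(x)$. Taking $x_i=x_{(1)}$ gives $H\le6D$. Also $H(x)\ge x_{(k)}\max\{1,\log k\}$ for every $k$, which gives $S\le2H$.

(d) Normalize $x_{(1)}=1$. By (a), the choice $r=2D(x)$ gives $\|x\|_r\le e$. Conversely, for any $r\ge1$ and $x_{(k)}>0$, the inequality $kx_{(k)}^r\le\|x\|_r^r$ gives
$$
\log(ek)\le1+r\log\|x\|_r+r\log(1/x_{(k)})\le r\|x\|_r\big(1+\log(1/x_{(k)})\big).
$$

(e) Use $\sum_{2^a\le k<2^{a+1}}1/k\le1$ and $\sum_{2^{a-1}<k\le2^a}1/k\ge1/2$. ∎

### A.2 Proof of Proposition 4.3

Number the experts with $x_j>x_i$ as $1,\dots,m$, in decreasing order of $x_j$. We may assume $m\ge1$. Run the stages $a=\lfloor\log_2m\rfloor,\dots,0$ in this order, where stage $a$ lasts $\lceil x_{2^a}/2\rceil$ rounds. After the last stage all losses are zero.

In stage $a$, the *active* experts are $i$ and $1,\dots,2^a$. Those with $2^{a-1}<j\le2^a$ are *exposed*. In each round, active experts have loss $-\mu/2$ and all others have loss zero. In addition, with probability $1/x_{2^a}$, a shock adds $\mu x_{2^a}/2$ to the loss of every exposed expert.

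Every active $j$ has $x_j\ge1$, so $\mu\le\sigma_j$. For exposed $j$, the shock has $L^{\alpha_j}$ norm
$$
\tfrac\mu2\,x_{2^a}^{1-1/\alpha_j}\le\tfrac\mu2\,x_j^{1-1/\alpha_j}=\sigma_j/2 .
$$
Assumption 2.5 follows from the triangle inequality.

Unexposed active experts, including $i$, have mean loss $-\mu/2$. All other experts have mean zero. Before any given round of the stage, the stage has had no shock with probability at least $1/2$. On that event all active experts are twins. At least a third of them are exposed, so the unexposed active experts carry weight at most $2/3$. Each round of each stage thus contributes expected regret at least $\mu/12$. By Lemma A.1(e), the stages last at least $H^>/2$ rounds in total. ∎

### A.3 Proof of Proposition 4.4

For $0<\delta\le1/2$, the Kullback–Leibler divergence between random signs with means $\delta$ and $-\delta$ is $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$. By Pinsker's inequality, the laws $P^n_{\pm\delta}$ of $n$ independent such signs satisfy
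$$
\mathrm{TV}(P^n_\delta,P^n_{-\delta})\le1/2\qquad\text{for } n\le1/(8\delta^2).\tag{3}
$$

(a) Let $Q=\sum_{a=1}^A\theta_{2^a}$, which we may assume is positive, and let $\mu^2=Q/(16T)$. In decreasing order of $a$, run one stage for each $a\in[A]$ with $\theta_{2^a}\ge4\mu^2$. Put $\delta_a=\mu/\sqrt{\theta_{2^a}}\le1/2$, and let the stage last $\lceil1/(8\delta_a^2)\rceil$ rounds. The total length is at least
$$
\frac{Q-4\mu^2A}{8\mu^2}=2T-\frac A2\ge T .
$$

In stage $a$, draw independent signs $Z_t$ with mean $\delta_a$. The first half of $[2^a]$ has loss $-\sqrt{\theta_{2^a}}Z_t$, the second half has the opposite loss, and all other experts have loss zero. Let $w_t\in[-1,1]$ be the learner's weight on the first half minus its weight on the second. The expected regret against expert 1 in round $t$ is $\mu(1-\mathbb Ew_t)$.

All experts in $[2^a]$ are twins when the stage begins. Swapping the two halves therefore leaves the earlier stages unchanged and flips the signs of the current one. By symmetry, $w_t$ is an odd function of these signs, given the earlier stages. Its conditional mean is then half the difference of its means under $P_{\delta_a}$ and $P_{-\delta_a}$, which is at most $1/2$ by (3). Hence $R_T\ge\mu T/2=\sqrt{TQ}/8$.

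(b) Let $\delta=1/\sqrt{8T}$. Give expert 1 the loss $-\sqrt{\theta_1}Z_t$ and all other experts loss zero. Add the regret against expert 1 when $\mathbb EZ_t=\delta$ to the regret against expert 2 when $\mathbb EZ_t=-\delta$. By (3), the sum is
$$
\delta\sqrt{\theta_1}\sum_{t=1}^T\big(1-\mathbb E_\delta\,p_t(1)+\mathbb E_{-\delta}\,p_t(1)\big)\ge\delta\sqrt{\theta_1}\,T/2 .
$$
One of the two regrets is therefore at least $\sqrt{T\theta_1}/12$. ∎

## B Regret Analysis for Algorithm 1

### B.1 Arbitrary Loss Sequences

We first recall the standard FTRL inequality. Let $0\le\psi_0\le\psi_1\le\cdots$ be convex, and let $p_{t+1}$ minimize $F_t=\sum_{s\le t}\langle\cdot,\tilde\ell_s\rangle+\psi_t$ over $\mathcal P$. Suppose that $\psi_{t-1}$ is differentiable at $p_t$, and let $\mathcal B_{t-1}$ be its Bregman divergence. First-order optimality of $p_t$ gives
$$
F_t(p_{t+1})\ge F_{t-1}(p_t)+\mathcal B_{t-1}(p_{t+1},p_t)+\langle p_{t+1},\tilde\ell_t\rangle .
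$$
Summing over $t$, and using $F_0\ge0$ and $F_T(p_{T+1})\le F_T(e_i)$, we get
$$
\sum_{t=1}^T\langle p_t-e_i,\tilde\ell_t\rangle\le\psi_T(e_i)+\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\langle p_t-p_{t+1},\tilde\ell_t\rangle-\mathcal B_{t-1}(p_{t+1},p_t).\tag{4}
$$

**Lemma B.1.** *Algorithm 1 satisfies (2) for every loss sequence.*

*Proof.* The regularizers are nonnegative and nondecreasing in $t$, with $\psi_0=0$. If $c_{t-1}(j)>0$, then $\psi_{t-1}$ has slope $-\infty$ at $p(j)=0$, so $p_t(j)>0$. Thus $\psi_{t-1}$ is differentiable at $p_t$, and (4) applies.

**Step 1: control the stability.** The quantity $\Delta_t$ is a sum over coordinates. If $p_t(j)=0$, then $c_{t-1}(j)=0$ and $\tilde\ell_t(j)\ge0$, so coordinate $j$ contributes at most zero.

Otherwise, let $a$ be the level of $j$, and write $w=p_t(j)$, $z=\tilde\ell_t(j)$, $b=b_{t-1,a}$ and $c=c_{t-1}(j)$. Let $\phi(v)=-2^{-a}\log(1+2^av)$. After dropping the divergences of the other levels, the contribution is at most $\sup_{v\ge0}f(v)$, where
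$$
f(v)=(w-v)z-c\,\mathrm{kl}(v,w)-b\,\mathcal B_\phi(v,w).
$$
Since $z\ge-c$, we have $f'(v)\le c-c\log(v/w)\le0$ for $v\ge3w$. It therefore suffices to consider $v\in[0,3w]$, where $f(v)\le2w|z|$. On this interval,
$$
\phi''(v)=\frac{2^a}{(1+2^av)^2}\ge\frac{2^a}{16}\ge\frac1{32w}.
$$
If $b>0$, it follows that $f(v)\le|z||v-w|-b(v-w)^2/(64w)\le16wz^2/b$. In all cases $f(v)\le16w\,h_b(z)$, and $|z|\le|\ell_t(j)|$. By the update of $b_{t,a}$,
$$
\sum_{t=1}^T\Delta_t\le16\sum_ab_{T,a}.
$$

**Step 2: control the penalty.** We have $\Phi_a\le1$, $\mathrm{kl}(0,\pi)=\pi$ and $\mathrm{kl}(1,\pi)\le\pi+\log(1/\pi)$. If $(i,\tau)\in\mathcal A_T$, then $\pi(i,\tau)=4^{1-W(i,\tau)}$. Therefore
$$
\psi_T(e_i)\le\sum_ab_{T,a}+\sum_{(j,\tau)\in\mathcal A_T}\tau\,\pi(j,\tau)+(\log4)\sum_\tau\tau\,W(i,\tau).
$$

**Step 3: control the cost of clipping.** Since $\ell_t\le\tilde\ell_t$, the learner's true loss is at most its clipped loss. The comparator is affected only in rounds with $z=-\ell_t(i)>0$. In such a round, $z\le\sum_{\tau\le z}\tau$ gives
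$$
\tilde\ell_t(i)-\ell_t(i)=\max\{0,z-c_{t-1}(i)\}\le\sum_{\tau\le z:\ (i,\tau)\notin\mathcal A_{t-1}}\tau .
$$
The right-hand side sums over $t$ to $\sum_\tau\tau W(i,\tau)$. As $1+\log4\le3$, this proves (2). ∎

The next lemma contains all that we need about the promotion rule.

**Lemma B.2.** *Fix a scale $\tau$.*

*(a) $\sum_{j:(j,\tau)\in\mathcal A_T}\pi(j,\tau)\le1$. In each round $t$, the sum of $4^{-N_{t-1}(j,\tau)}$ over eligible $j$ is also at most one.*

*(b) For an integer $q\ge1$, let $Y=|\{j:N_T(j,\tau)\ge q\}|$. Then $W(i,\tau)\le q+1+\log_2(1+Y)$.*

*Proof.* (a) No expert is eligible with zero hits, since $K\ge2$. For $n\ge1$, consider the last round in which some expert is eligible with exactly $n$ hits. Every expert that was ever eligible with $n$ hits has at least $n$ hits before that round. So there are at most $2^n$ such experts, and both sums are at most $\sum_{n\ge1}2^n4^{-n}=1$.

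(b) Let $n=\max\{q,\lceil\log_2(1+Y)\rceil\}$. At most $Y\le2^n$ experts reach $n$ hits by round $T$, so $i$ is eligible whenever it has $n$ hits. Hence $W(i,\tau)\le n+1\le q+1+\log_2(1+Y)$. ∎

### B.2 Heavy-Tailed Losses

Suppose that Assumption 2.5 holds with all $\alpha_j\ge1+\varepsilon$, where $0<\varepsilon\le1$. We may assume $\sigma\ne0$. Fix $\mu>0$ and define $x$ by (1). Define $y$ in the same way, with $r_j=\min\{\alpha_j,2\}$ in place of $\alpha_j$.

**Theorem B.3.** *Algorithm 1 satisfies*
$$
R_T(e_i)\le357\mu H(y)+\frac\mu\varepsilon\big(290T+4x_{(1)}+144D_i(x)\big).
$$

*Proof.* We bound the expectations of the three sums in (2).

**Step 1: control the levels.** For every $B>0$,
$$
b_{T,a}\le2B+\sum_{t=1}^T\sum_{j\in I_{t,a}}p_t(j)\,h_B(\ell_t(j)).\tag{5}
$$
Indeed, take the last round $t\le T$ with $b_{t-1,a}<B$. Bound the increment in that round using $|z|\le B+h_B(z)$, and bound the later increments using $h_b\le h_B$ for $b\ge B$.

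For $r\in[1,2]$ we have $h_B(z)\le|z|^rB^{1-r}$. Jensen's inequality gives $\mathbb E_t|\ell_t(j)|^{r_j}\le\sigma_j^{r_j}$, so
$$
\mathbb E_t\,h_B(\ell_t(j))\le\mu(\mu y_j/B)^{r_j-1}\le\mu\max\{1,\mu y_j/B\}.
$$
Apply (5) at level $a$ with
$$
B_a=\mu\big(y_{(2^{\lfloor a/2\rfloor})}+2^{-a/4}y_{(1)}\big).
$$
Fewer than $2^{a/2}$ experts have $\mu y_j>B_a$. Each of them has $\mu y_j/B_a\le2^{a/4}$, and has weight at most $2^{-a}$ when it is at level $a$. Since $p_t$ and $I_{t,a}$ are determined before round $t$,
$$
\mathbb E_t\sum_{j\in I_{t,a}}p_t(j)\,h_{B_a}(\ell_t(j))\le\mu\Big(2^{-a/4}+\sum_{j\in I_{t,a}}p_t(j)\Big).
$$
We have $\sum_a2^{-a/4}<6.3$, and Lemma A.1(e) gives $\sum_ay_{(2^{\lfloor a/2\rfloor})}\le4H(y)$. Summing over $a$ and $t$ yields
$$
\mathbb E\sum_ab_{T,a}\le21\mu H(y)+8\mu T.\tag{6}
$$

**Step 2: control the promotions.** By Markov's inequality and (1), the conditional probability that $j$ hits $\tau$ in a given round is at most
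$$
s_j(\tau)=\frac\mu\tau\Big(\frac{\mu x_j}\tau\Big)^{\alpha_j-1}.
$$
Eligibility is determined before the round. By Lemma B.2(a), the expected total prior weight at scale $\tau$ is therefore at most $\min\{1,T\max_js_j(\tau)\}$. Let $B=\mu(T+x_{(1)})$. For $\tau\ge B$ we have $Ts_j(\tau)\le(B/\tau)^{1+\varepsilon}$. Using $1-2^{-\varepsilon}\ge\varepsilon/2$, we obtain
$$
\mathbb E\sum_{(j,\tau)\in\mathcal A_T}\tau\,\pi(j,\tau)\le2B+\frac B{1-2^{-\varepsilon}}\le\frac{4\mu}\varepsilon\big(T+x_{(1)}\big).\tag{7}
$$

**Step 3: control the comparator's wait.** If $x_i=0$, then almost surely $i$ has no hits. Otherwise, put
$$
d=D_i(x)/x_i,\qquad q=\lceil2d/\varepsilon\rceil\le3d/\varepsilon,\qquad \tau_0=\mu\max\{x_i,eT/q\}.
$$

First consider the scales above $\tau_0$. Those hit by $i$ in round $t$ sum to at most
$$
2|\ell_t(i)|\,\mathbb 1\{|\ell_t(i)|>\tau_0\}\le2|\ell_t(i)|^{\alpha_i}\tau_0^{1-\alpha_i}.
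$$
This has expectation at most $2\mu(\mu x_i/\tau_0)^{\alpha_i-1}\le2\mu$. So these scales contribute at most $2\mu T$ to $\mathbb E\sum_\tau\tau W(i,\tau)$.

Now let $\tau=\tau_0/u$ with $u\ge1$. A union bound over sets of $q$ rounds, together with the tower rule, gives $\mathbb P(N_T(j,\tau)\ge q)\le\binom Tq s_j(\tau)^q\le(eTs_j(\tau)/q)^q$. By the choice of $\tau_0$,
$$
\mathbb P\big(N_T(j,\tau)\ge q\big)\le\min\big\{1,\,u\,(ux_j/x_i)^{\alpha_j-1}\big\}^q\le u^{2q}\min\{1,x_j/x_i\}^{\varepsilon q}.
$$
For the last inequality, use $\alpha_j-1\ge\varepsilon$ when $ux_j\le x_i$. In the other case the right-hand side is at least one.

Since $q\ge\varepsilon q\ge2d$, Lemma A.1(a) shows that the variable $Y$ of Lemma B.2(b) satisfies $\mathbb EY\le u^{2q}e^{2d}\le(eu^2)^q$. By that lemma, Jensen's inequality and $q\ge2$,
$$
\mathbb E\,W(i,\tau)\le q+2+q\log_2(eu^2)\le q\,(4+2\log_2u).
$$
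Index the scales at most $\tau_0$ by $m=0,1,\dots$ in decreasing order, so that $2^m\le u<2^{m+1}$. They contribute at most
$$
q\tau_0\sum_{m\ge0}2^{-m}(6+2m)=16q\tau_0\le48\mu\big(D_i(x)/\varepsilon+T\big).
$$
Altogether,
$$
\mathbb E\sum_\tau\tau\,W(i,\tau)\le50\mu T+48\mu D_i(x)/\varepsilon.\tag{8}
$$
Substituting (6), (7) and (8) into (2) proves the theorem. ∎

### B.3 Bounded Losses

**Proposition B.4.** *If $|\ell_t(j)|\le\sqrt{\theta_j}$ for all $t$ and $j$, and $T\ge\log(eK)$, then Algorithm 1 has $R_T=O(\sqrt{TH(\theta)})$.*

*Proof.* Apply (6) with all $\alpha_j=2$ and $\mu=\sqrt{H(\theta)/T}$. This gives $\mathbb E\sum_ab_{T,a}\le29\sqrt{TH(\theta)}$.

No scale above $\sqrt{\theta_{(1)}}$ is ever hit. By Lemma B.2(a), the second sum in (2) is at most $2\sqrt{\theta_{(1)}}$.

For $\tau\le\sqrt{\theta_{(1)}}$, only $m_\tau=|\{j:\sqrt{\theta_j}\ge\tau\}|$ experts can hit $\tau$. Lemma B.2(b) with $q=1$ gives $W(i,\tau)\le2+\log_2(1+m_\tau)\le4\sum_{k\le m_\tau}1/k$. Exchanging the sums and applying Cauchy–Schwarz,
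$$
\sum_\tau\tau\,W(i,\tau)\le8\sum_k\frac{\sqrt{\theta_{(k)}}}k\le8\sqrt{H(\theta)\log(eK)}\le8\sqrt{TH(\theta)}.\qquad∎
$$

## C Technical Results for Section 2

**Proof of Theorem 2.6.** Here $y=x$ and $x_{(1)}\le H(x)$, so the upper bound follows from Theorem B.3. By Lemma A.1(c),
$$
H(x)+D_i(x)\le H^>+7D_i(x)\le8\max\{H^>,D_i(x)\}.
$$
The lower bound now follows from Lemma 4.1 and Propositions 4.2 and 4.3, with $\kappa=1$. ∎

**Proof of Theorem 2.2.** Take all $\alpha_j=2$ in Theorem 2.6, so that $x=\theta/\mu^2$. Write $\Gamma=H(\theta)+D_i(\theta)$. The functionals are homogeneous of degree one. Choose $\mu=\sqrt{\Gamma/T}$ for the upper bound and $\mu=\min\{\sqrt{\theta_i},\sqrt{\Gamma/T}\}$ for the lower bound. If the chosen $\mu$ is zero, the corresponding claim is trivial. ∎

**Proof of Theorem 2.3.** Assume $\theta_1\ge\dots\ge\theta_K$ and $\theta_1>0$. Note that $\log(eK)\le2\log_2K$.

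*Unknown labels, heavy tails.* Lemma A.1 gives $H+D_i\le7D$ for every $i$, and $D_1=D$. Every algorithm has $R_T\le2T\sqrt{\theta_1}$. The formula for all $T$ thus follows from Theorem 2.2. For $T\ge2\log_2K$, the minimum equals $\sqrt{TD(\theta)}$, because $D(\theta)\le\theta_1\log(eK)$.

*Unknown labels, bounded losses.* The upper bound is Proposition B.4. For the lower bound, combine Lemma 4.1 with both parts of Proposition 4.4, taking $A=\lfloor\log_2K\rfloor$. Lemma A.1(e) gives $H(\theta)\le\theta_1+\sum_{a=1}^A\theta_{2^a}$.

*Known labels, lower bound.* For $k\ge2$, let $A=\lfloor\log_2k\rfloor\ge\frac13\log(ek)$. Apply Proposition 4.4(a) to the vector that equals $\theta_k$ on $[2^A]$ and zero elsewhere. Every relabeling within $[2^A]$ still satisfies Assumption 2.1, so Lemma 4.1 gives $\mathcal R^{\rm lab}_T(\theta)\ge\frac18\sqrt{T\theta_kA}$. Proposition 4.4(b) covers $k=1$.

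*Known labels, upper bound.* Let $B=\sqrt{TS(\theta)}$ and $c_k=B/\log(ek)$. Run FTRL on the losses $\tilde\ell_t(k)=\max\{\ell_t(k),-c_k\}$ with the fixed regularizer $\psi(p)=\sum_kc_k\,\mathrm{kl}(p(k),k^{-2})$. Then $\psi(e_i)\le\sum_kc_kk^{-2}+2c_i\log i\le4B$. For $z\ge-c$,
$$
\sup_{v\ge0}\big\{(w-v)z-c\,\mathrm{kl}(v,w)\big\}=cw\big(e^{-z/c}-1+z/c\big)\le wz^2/c .
$$
Hence $\mathbb E_t\Delta_t\le\max_k\theta_k/c_k=S(\theta)/B$ in (4). Clipping costs at most $\ell_t(i)^2/c_i$ per round, and this has the same bound in expectation. The regret is at most $4B+2TS(\theta)/B=6\sqrt{TS(\theta)}$. ∎

**Proof of Corollary 2.4.** (a) Normalize $S(\theta)=1$, so that $\theta_{(k)}\le\theta^*_k:=1/\log(ek)$. Both $H$ and $D$ are monotone, so they are largest at $\theta^*$. There $S=1$, $H\asymp\log(eL)$ and $D=L/\log(eL)$. Now apply Theorem 2.3.

(b) If $\|\theta\|_r<\infty$ for some finite $r\ge1$, then $\theta_1\le D(\theta_1,\dots,\theta_K)\le r\|\theta\|_r$ for all $K$. Conversely, if these values of $D$ are bounded, Lemma A.1(a) shows that $\theta_k$ decays polynomially, so some power of it is summable. Apply the formula of Theorem 2.3 that holds for all $T$. ∎

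**Proof of Corollary 2.7.** The vector $x$ is a fixed power of $\theta/\mu^2$. Hence $D(x)$ equals $x_{(1)}d$ up to factors depending only on $\alpha$. Let $\mu_0=\sigma_{(1)}(d/T)^{1-1/\alpha}$. Since $d\le\log(eK)\le T$, we have $\mu_0\le\sigma_{(1)}$. At $\mu=\mu_0$ we have $x_{(1)}d=T$.

For the lower bound, apply Proposition 4.2 and Lemma 4.1 to an expert of largest scale, with $\mu=\mu_0$. This gives regret of order $\mu_0T$. The term $\sqrt{TH(\theta)}$ follows from Theorem 2.3, since losses with $|\ell_t(j)|\le\sigma_j$ satisfy Assumption 2.5.

For the upper bound, apply Theorem B.3 with $\varepsilon=\min\{1,\alpha-1\}$ and $\mu=\mu_0+\sqrt{H(\theta)/T}$. Then $x_{(1)}\le D(x)=O_\alpha(T)$. If $\alpha\le2$, then $H(y)=H(x)\le6D(x)$. If $\alpha>2$, then $H(y)=H(\theta)/\mu^2\le T$. In both cases the regret is $O_\alpha(\mu T)$, which is the stated rate. ∎
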